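# Approximating Optimality Covers: The Joint Price of What and How to Explore

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Optimality Cover Problem (OCP) of Modaresi, Sauré and Vielma asks for a minimum-regret set of solutions to a combinatorial problem whose feedback proves which solution is optimal. It combines two covering tasks: choosing the elements to observe, and choosing the solutions through which to observe them. We determine how their difficulties compound when the only tool is a solver for the underlying problem. Suppose there are $n$ ground elements and the certificate may use a relative margin $\varepsilon$ in the known lower bounds on costs. Treating the tasks in turn loses a factor $(\ln n)/\varepsilon$. We show that the best ratio attainable with polynomially many solver calls is
$$(1+o(1))\left(\ln n+\frac{n^{-\varepsilon}}{\varepsilon}\right)$$
whenever $\varepsilon n/\ln n\to\infty$, and $\Theta(n/\ln n)$ without a margin. These lower bounds are unconditional. For shortest paths, OCP is NP-hard to approximate within $2^{(\log n)^{1-\delta}}$, yet a margin reduces the ratio to $1/\varepsilon$.

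## 1 Introduction

**Motivation.** An agent who repeatedly implements solutions to a combinatorial problem, and sees only the costs of the elements used, need not learn every cost. It is enough to rule out each competitor of the best solution, even if all unobserved costs are as low as possible. Modaresi et al. (2014), henceforth MSV, formalize the cheapest way of doing so as OCP and build learning policies around it. They solve OCP in polynomial time for matroids. For other problems they offer integer programs and a heuristic that calls a solver for the underlying problem, with no approximation ratio.

Deciding *what* to explore resembles a hitting set problem, and deciding *how* resembles set cover. Each is hard to approximate, so one would expect the losses to multiply. However, OCP has an unusual feature: the optimality gap of a solution is both the price of implementing it and the amount of uncertainty that may be left on it. We ask what this coupling does to the difficulty of the problem.

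**Main objectives and assumptions.** We seek the best ratio achievable by any algorithm that accesses the feasible set through a linear optimization oracle. We study exact certificates, and certificates that place each unobserved cost a fraction $\varepsilon$ of the way from its lower bound to its true value. The benchmark is always the optimal value of the original OCP, so for $\varepsilon>0$ our guarantees are bicriteria. Our results concern the computation of exploration sets. We do not analyze a new bandit policy.

**Main contributions.** Let $n$ be the size of the ground set, and define
$$\alpha(n,\varepsilon):=\ln n+n^{-\varepsilon}/\varepsilon .$$

i) **We show that the two losses do not multiply.** We give an oracle-polynomial algorithm with ratio $\alpha(n,\varepsilon)+6$. At $\varepsilon=1/\ln n$, each task separately costs a factor $\ln n$, while together they cost only $(1+1/e+o(1))\ln n$.

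ii) **We show that this ratio is optimal, including its leading constant.** No algorithm making polynomially many oracle calls does asymptotically better, even with randomization and unlimited computation, provided $\varepsilon n/\ln n\to\infty$.

iii) **We determine the price of exact certificates.** Without a margin the optimal ratio is $\Theta(n/\ln n)$. Strong hardness holds already for shortest paths, the leading example of MSV. However, for polynomially bounded integer costs, a logarithmic ratio is available for most scalings of the uncertainty.

**The remainder of the paper.** Section 2 discusses related work, and Section 3 sets up the problem. Section 4 presents the algorithm and the matching limit. Section 5 treats exact certificates and shortest paths, and Section 6 gives an extension. All proofs not given in the text are in Appendix A.

## 2 Literature Review

**Computing exploration sets.** MSV is the closest work, and Section 3.2 recalls its results. Cuvelier et al. (2021) compute asymptotically optimal exploration rates for several classes of semi-bandits in polynomial time. Their program has continuous sampling rates, whereas OCP makes discrete choices. Bennouna et al. (2026) study data sets that determine an optimal decision throughout an uncertainty set.

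**Certificates under explorable uncertainty.** Feder et al. (2007) study which arc lengths must be queried to determine a shortest path. Megow and Schlöter (2023) treat the selection of a cheapest set from an explicit family as a covering problem. In these models, elements are queried individually at exogenous prices, so the coupling that drives our results is absent.

**Covering problems.** For set cover, the ratio $\ln n$ is attainable (Chvátal 1979) and essentially optimal (Feige 1998). Nisan (2002) proves an unconditional logarithmic bound in a communication model. Trading slack in constraints for a better ratio is classical (Lin and Vitter 1992, Kolliopoulos and Young 2005), as is randomized rounding followed by alteration (Srinivasan 2001). Our algorithm follows that template. Its new ingredients are Lemma 4.1 and the convexity argument that exploits it.

Our lower bound combines the random partitions of the set cover literature with a hidden random set, in the manner of Svitkina and Fleischer (2011). Corollary 5.2 adapts the idea of loose competitiveness (Young 1994). Theorem 5.3(a) embeds a label cut problem (see Zhang et al. 2011) in OCP.

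## 3 Optimality Covers vs. Traditional Covering

### 3.1 Problem formulation

**Model primitives.** An instance consists of a ground set $A$ of size $n\ge2$, a nonempty family $\mathcal S\subseteq2^A$ of solutions, rational costs $b\in\mathbb Q^A$, and rational lower bounds $l\le b$. For a vector $v$, write $v(S):=\sum_{a\in S}v_a$. Define
$$z^*:=\min_{S\in\mathcal S}b(S),\qquad \Delta_S:=b(S)-z^*,\qquad w:=b-l,\qquad s:=\max_{S\in\mathcal S}|S|.$$
We assume $s\ge1$. For $\mathcal E\subseteq\mathcal S$, let $\Delta(\mathcal E):=\sum_{S\in\mathcal E}\Delta_S$ be its *regret*, and let $U(\mathcal E):=A\setminus\bigcup_{S\in\mathcal E}S$ be its set of unexplored elements.

**Definition 3.1.** *For $\varepsilon\in[0,1)$, a family $\mathcal E\subseteq\mathcal S$ is an $\varepsilon$-cover if*
$$(1-\varepsilon)\,w\big(S\cap U(\mathcal E)\big)\le\Delta_S\quad\text{for all }S\in\mathcal S.\tag{1}$$
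*A $0$-cover is called a cover. OCP asks for a cover of minimum regret, and $z_{OCP}$ denotes that minimum.*

For $\varepsilon=0$, condition (1) is constraint (6c) of MSV. In general, it says that no solution costs less than $z^*$ when each unexplored cost is lowered to $l_a+\varepsilon w_a$.

The margin has a direct meaning in the learning model, where $b_a$ is the mean of a random cost with range $[l_a,u_a]$. If all means are known to be at least $l_a+\varepsilon(u_a-l_a)$, then an $\varepsilon$-cover is a valid proof of optimality.

**Oracle algorithms.** An algorithm receives $b$, $l$ and a rational $\varepsilon$. It accesses $\mathcal S$ through an oracle that, given $v\in\mathbb Q^A$, returns a minimizer of $v(S)$ over $\mathcal S$. It has *ratio $\rho$ at margin $\varepsilon$* if, on every instance, it always returns an $\varepsilon$-cover and its expected regret is at most $\rho\,z_{OCP}$.

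One call computes $z^*$ or $s$, or tests (1). One call with $b_a$ greatly reduced finds a cheapest solution $S^a$ containing $a$, or shows that there is none. Our algorithms discard elements that belong to no solution. For the others we write $\tau_a:=\Delta_{S^a}$.

### 3.2 Known results

MSV show that OCP is in NP whenever the underlying problem is in P, and that it is in P for matroids. Their heuristic (Algorithm 2 there) repeatedly adds a solution that is optimal when unexplored costs are at their lower bounds. It has no finite ratio.

**Example 3.2.** *Consider the bridge network with paths $\{a_1,e_1\}$, $\{e_2,a_2\}$ and $\{a_1,g,a_2\}$. Let $b_g=1$, and let all other costs equal $2$. Set $l=0$ on $a_1,a_2$ and $l=b$ elsewhere.*

The first two paths are optimal and form a cover, so $z_{OCP}=0$. The heuristic selects the third path, whose regret is $1$.

### 3.3 A first simple approach

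Relaxing all integrality constraints in the formulation of MSV gives
$$\begin{aligned}
z_{LP}:=\min\ &\sum_{S\in\mathcal S}\Delta_Sy_S\\
\text{s.t. }\ &x_a\le\sum_{S\ni a}y_S,&&a\in A,&&\text{(2a)}\\
&\sum_{a\in S}w_a(1-x_a)\le\Delta_S,&&S\in\mathcal S,&&\text{(2b)}\\
&x\in[0,1]^A,\quad y\ge0.
\end{aligned}$$
Clearly $z_{LP}\le z_{OCP}$. The intermediate problem R-OCP of MSV keeps $x$ binary, and so isolates the decision of what to explore.

**Lemma 3.3.** *An optimal solution of (2), with $y$ of polynomial support, can be computed in oracle-polynomial time.*

Given such a solution, let $C:=\{a:x_a\ge\varepsilon\}$. By (2b), any family that explores $C$ is an $\varepsilon$-cover. By (2a), $y/\varepsilon$ covers $C$ fractionally. This gives ratio $1/\varepsilon$ for R-OCP. Greedy set cover on the support of $y$ then gives ratio $(1+\ln s)/\varepsilon$ for OCP.

**Must the losses multiply?** Each factor is asymptotically necessary for its own task, as Section 4.3 shows. Nevertheless, no instance forces their product.

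## 4 The Approximation Threshold

### 4.1 The coupling between what and how

The gaps $\Delta_S$ appear both in the objective of (2) and on the right-hand side of (2b). As a result, the objective controls how fractional $x$ can be.

**Lemma 4.1.** *Every feasible solution $(x,y)$ of (2), with objective value $z$, satisfies*
$$\sum_{a\in A}w_ax_a(1-x_a)\le z\qquad\text{and}\qquad\sum_{a\in A}\tau_ax_a\le s\,z.$$

*Proof.* By (2a) and then (2b),
$$\sum_aw_a(1-x_a)x_a\le\sum_Sy_S\sum_{a\in S}w_a(1-x_a)\le\sum_Sy_S\Delta_S .$$
Similarly, $\sum_a\tau_ax_a\le\sum_Sy_S\,\tau(S)\le sz$, because $\tau_a\le\Delta_S$ for $a\in S$. □

The coupling has a second consequence. A solution that violates (1) has regret below the unexplored uncertainty it contains. Hence a violated constraint can be repaired cheaply by implementing the solution that defines it.

### 4.2 An improved algorithm

Algorithm 1 samples from $y$ at a rate that does not depend on $\varepsilon$. It then explores the missed elements whose $x_a$ is close to one. It finishes with the main loop of the MSV heuristic, run with a margin.

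**Algorithm 1** Sample, repair and complete

1. Compute an optimal solution $(x,y)$ of (2), and set $t:=\lceil\ln s\rceil+4$.
2. [Sample] Put each $S$ in $\mathcal E$ independently with probability $\min\{1,ty_S\}$. Let $U_1:=U(\mathcal E)$.
3. [Repair] Add $S^a$ to $\mathcal E$ for each $a\in U_1$ with $x_a>1-2/t$.
4. [Complete] While the oracle finds a solution violating (1), add it to $\mathcal E$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, Algorithm 1 runs in oracle-polynomial time and returns an $\varepsilon$-cover with*
$$\mathbb E\{\Delta(\mathcal E)\}\le\left(\ln s+\frac{s^{-\varepsilon}}{\varepsilon}+6\right)z_{LP}.$$

Since $\alpha(\cdot,\varepsilon)$ is nondecreasing on $[1,\infty)$, the ratio is at most $\alpha(n,\varepsilon)+6$.

### 4.3 A limit on achievable performance

Both terms of $\alpha$, including the discount $n^{-\varepsilon}$, are intrinsic to the problem.

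**Theorem 4.3.** *For every integer $c\ge1$ and rational $\delta\in(0,1/10)$, there are constants $K$ and $n_0$ with the following property. Let $n\ge n_0$ and $K(\ln n)/n\le\varepsilon<1$. Then any randomized algorithm making at most $n^c$ oracle calls has ratio at least*
$$(1-8\delta)\,\alpha(n,\varepsilon)$$
*at margin $\varepsilon$, even on instances with $l=0$.*

The costs used in the proof have encoding length polynomial in $n$ and in the length of $\varepsilon$. The two theorems therefore give our main result.

**Corollary 4.4.** *Let $\varepsilon=\varepsilon(n)\in(0,1)$ have polynomial encoding length, with $\varepsilon n/\ln n\to\infty$. The best ratio of an oracle-polynomial algorithm at margin $\varepsilon$ is $(1+o(1))\,\alpha(n,\varepsilon)$.*

The hard instances have a set of elements that must all be explored, which costs a factor $\ln n$. They also have a second set, of which a hidden fraction of about $\varepsilon$ would suffice. Exploring the first set leaves a fraction of about $n^{-\varepsilon}$ of the second unexplored, and the algorithm must pay for that remainder.

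**Remark 4.5.** If in addition $\varepsilon\to0$, the same instances show that the ratio $1/\varepsilon$ is asymptotically optimal for R-OCP. See the end of Appendix A.2.

## 5 Exact Certificates and Shortest Paths

### 5.1 Oracle algorithms without a margin

**Theorem 5.1.** *A deterministic oracle-polynomial algorithm has ratio $O(n/\ln n)$ at margin $0$. Every randomized oracle-polynomial algorithm has ratio $\Omega(n/\ln n)$ at margin $0$.*

This hardness requires carefully placed lower bounds. Fix integral costs $b$ with largest gap $\Delta_{\max}\ge1$, and fix $w\ge0$. For $\sigma>0$, let $z(\sigma)$ be the value of OCP with lower bounds $b-\sigma w$.

**Corollary 5.2.** *Let $0<\varepsilon\le1/2$. For rational $\sigma>0$, one can compute in oracle-polynomial time an exact cover for the lower bounds $b-\sigma w$. Its expected regret is at most $2(\alpha(s,\varepsilon)+6)\,z(\sigma)$, unless $\ln\sigma$ lies in one of at most $1+\log_2(n\Delta_{\max})$ intervals of length $2\varepsilon$.*

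When $\Delta_{\max}$ is polynomial in $n$, this gives ratio $O((\ln n)/\eta)$ for the original OCP, outside a set of values of $\ln\sigma$ of measure $\eta\in(0,1)$.

### 5.2 Shortest paths

The contrast between exact and approximate certificates also appears for explicitly given problems.

**Theorem 5.3.** *Let $\mathcal S$ consist of the source-to-sink paths of an acyclic digraph with $n$ arcs, and let $l\ge0$.*

*(a) For every fixed $\delta\in(0,1)$, it is NP-hard to approximate OCP within $2^{(\log n)^{1-\delta}}$.*

*(b) A deterministic polynomial-time algorithm has ratio $1/\varepsilon$ at margin $\varepsilon>0$.*

*(c) Assuming the Unique Games Conjecture, for every fixed $\varepsilon\in(0,1/6]$ it is NP-hard to achieve ratio $(1/\varepsilon-3)/2$ at margin $\varepsilon$.*

## 6 Final Remarks and Extensions

The coupling behind Lemma 4.1 also bears on a second issue raised by MSV. Given upper bounds $u\ge b$, they call a cover $\mathcal E$ *feedback-consistent* if it solves OCP after the costs in $U(\mathcal E)$ are raised to their upper bounds. Their Example 4.7, which has unbounded ranges, shows that such a cover can be far from optimal. A margin limits this loss for every combinatorial structure.

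**Proposition 6.1.** *If $\varepsilon>0$ and $b_a\ge l_a+\varepsilon(u_a-l_a)$ for all $a$, then every feedback-consistent cover has regret at most $z_{OCP}/\varepsilon$.*

We leave two questions open. Algorithm 1 may query cost vectors below $l$, and we do not know the threshold when queries must stay between $l$ and $u$. We also do not know whether the logarithmic term, which disappears for shortest paths, is needed for non-bipartite perfect matchings.

## A Omitted Proofs

### A.1 Appendix for Section 3

**Proof of Lemma 3.3.** We use the following form of the equivalence of separation and optimization (Grötschel et al. 1988, Chapter 6). Given a separation oracle for a rational polyhedron whose inequalities have polynomial encoding length, one can optimize over it in oracle-polynomial time. One can also find an optimal vertex if it is a polytope, and an optimal dual solution supported on polynomially many inequalities returned by the oracle.

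Let $Q:=\{p\ge0:p(S)\le\Delta_S\text{ for all }S\in\mathcal S\}$. This is a polytope, and one call with costs $b-p$ separates over it. By duality, the optimal value of (2) for a fixed feasible $x$ is $\max_{p\in Q}p\cdot x$.

Thus $z_{LP}$ is the minimum of $\zeta$ subject to $x\in[0,1]^A$, $(w_a(1-x_a))_{a\in A}\in Q$, and $\zeta\ge p\cdot x$ for all vertices $p$ of $Q$. The last family is separated by optimizing over $Q$, so we can compute an optimal $x$. An optimal dual solution of $\max_{p\in Q}p\cdot x$ supplies $y$. □

### A.2 Appendix for Section 4

**Proof of Theorem 4.2.** A solution violating (1) contains an unexplored element. The last loop therefore ends after at most $n$ additions, with an $\varepsilon$-cover. We bound the regret of each stage separately.

**Step 1 (Sampling).** The expected regret of this stage is at most $tz_{LP}\le(\ln s+5)z_{LP}$. By independence and (2a),
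$$\mathbb P\{a\in U_1\}\le\prod_{S\ni a}e^{-ty_S}\le e^{-tx_a}.\tag{A-1}$$

**Step 2 (Repair).** If $x_a>1-2/t$, then $2x_a>1$ and $e^{-tx_a}\le e^{2-t}\le e^{-2}/s$. By Lemma 4.1, the expected regret of this stage is at most
$$\frac{2e^{-2}}{s}\sum_a\tau_ax_a\le z_{LP}.$$

**Step 3 (Completion).** Define $\varphi(\xi):=\xi(1-\xi)e^{t\xi}$. Then
$$e^{-t\xi}\varphi''(\xi)=t^2\xi(1-\xi)+2t(1-2\xi)-2 .$$
The right-hand side is concave in $\xi$. It equals $2t-2$ at $\xi=0$, and $2$ at $\xi=1-2/t$. Hence $\varphi$ is convex on $I:=[0,1-2/t]$. Since $\varphi'(0)=1$, it is also increasing on $I$.

Consider a solution $S$ added in this stage, and let $N$ be the set of elements that it newly explores. Then $w(N)>0$, and the repair stage ensures that $x_a\in I$ for all $a\in N$. Let $\bar x:=\sum_{a\in N}w_ax_a/w(N)$. By (2b) and the violation of (1),
$$(1-\bar x)\,w(N)\le\Delta_S<(1-\varepsilon)\,w(N).$$
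Thus $\varepsilon<\bar x$, and both numbers lie in $I$. Jensen's inequality and monotonicity give
$$\sum_{a\in N}w_a\varphi(x_a)\ge w(N)\varphi(\bar x)\ge w(N)\varphi(\varepsilon).$$
It follows that
$$\Delta_S\le\frac{1-\varepsilon}{\varphi(\varepsilon)}\sum_{a\in N}w_a\varphi(x_a)=\frac{e^{-\varepsilon t}}{\varepsilon}\sum_{a\in N}w_a\varphi(x_a).$$

The sets $N$ from different iterations are disjoint subsets of $U_1$, and $\varphi\ge0$ on $[0,1]$. By (A-1) and Lemma 4.1, the expected regret of this stage is at most
$$\frac{e^{-\varepsilon t}}{\varepsilon}\sum_aw_a\varphi(x_a)e^{-tx_a}=\frac{e^{-\varepsilon t}}{\varepsilon}\sum_aw_ax_a(1-x_a)\le\frac{s^{-\varepsilon}}{\varepsilon}\,z_{LP}.$$
Adding the three bounds proves the theorem. □

**Proof of Theorem 4.3.** We construct an instance in which all $\varepsilon$-covers are expensive. We then plant a cheap cover that the algorithm is unlikely to notice.

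**Preliminaries.** Set $K:=24(c+1)/\delta^3$, $k:=\lceil1/\delta\rceil$ and $\varepsilon_0:=\min\{\varepsilon,\delta\}$. Define
$$m:=k\left\lfloor\frac{n-2}{2k}\right\rfloor,\qquad r:=\left\lceil\frac{\varepsilon_0m}{(1-\delta)k}\right\rceil,\qquad p:=\frac{kr}{m},\qquad j:=\lceil\delta m\rceil,$$
$$g:=(1-\delta/2)\,pj,\qquad W:=\frac{2r}{1-\varepsilon},\qquad T:=\lfloor(1-2\delta)(k-1)\ln n\rfloor .$$
Throughout, $n$ is large in terms of $c$ and $\delta$ only. In particular, $m\ge n/3$, $j\le2\delta m$, $\varepsilon_0\ge K(\ln n)/n$, and
$$\frac{\varepsilon_0}{1-\delta}\le p\le\frac{\varepsilon_0}{1-2\delta}\le2\delta.\tag{A-2}$$

The ground set contains disjoint sets $H$ and $L$ of size $m$, and two further elements $o$ and $d$. Any remaining elements have cost zero and belong to no solution. Set $l=0$, so that $w=b$. The costs are $W$ on $H$ and $1$ on $L$, with $b_o=Wm/k$ and $b_d=g$. There are three kinds of solutions:

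- the optimal solution $S^*=\{o,d\}$;
- *tests* $\{o\}\cup Y$, where $Y\subseteq L$ and $|Y|=j$, which have gap $j-g\ge(1-p)j$;
- *sweeps* $\{d\}\cup X\cup Y$, where $X\subseteq H$, $|X|=m/k$, $Y\subseteq L$ and $|Y|=r$, which have gap $r$.

Every such solution satisfies
$$\Delta_S\ge(1-p)\,|S\cap L|.\tag{A-3}$$

Let $\mu$ be the uniform distribution on sweeps. We use standard facts on negative association (Dubhashi and Ranjan 1998). The membership indicators of a union of independent, uniformly random sets of fixed sizes are negatively associated. Their sums therefore obey the Chernoff–Hoeffding bounds, and the probability that all equal one is at most the product of their means.

**Step 1 (The reference instance).** Draw $M:=n^{c+4}$ sweeps independently from $\mu$. We claim that both of the following properties hold with positive probability.

(P1) Every family $\{S:v(S)<\theta\}$ of $\mu$-measure at least $n^{-c-1}$, where $v\in\mathbb R^A$ and $\theta\in\mathbb R$, contains a drawn sweep.

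(P2) Any $T$ of the drawn sweeps miss at least one element of $H$, and at least $(n^{-\varepsilon_0}-\delta)m$ elements of $L$.

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$, so they induce at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$. Hence (P1) fails with probability at most $2^{(n+1)^2}e^{-n^3}$.

For (P2), fix $T$ indices. Using $1-\xi\ge e^{-\xi/(1-\xi)}$ and (A-2), a given element of $H$ or of $L$ is missed with probability
$$(1-1/k)^T\ge n^{-1+2\delta}\qquad\text{or}\qquad(1-p/k)^T\ge n^{-(1-2\delta)p}\ge n^{-\varepsilon_0},$$
respectively. These indices therefore violate (P2) with probability at most $\exp(-mn^{2\delta-1})+\exp(-2\delta^2m)$. There are at most $M^T=\exp(O(\ln^2n))$ choices of indices, which proves the claim.

Fix sweeps satisfying (P1) and (P2). Let $\mathcal S_0$ consist of these sweeps, all tests, and $S^*$. Fix any deterministic oracle for $\mathcal S_0$.

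**Step 2 (Its $\varepsilon$-covers are expensive).** Let $\mathcal E$ be an $\varepsilon$-cover for $\mathcal S_0$. We show that
$$\Delta(\mathcal E)\ge(1-7\delta)\,\alpha(n,\varepsilon)\,kr.\tag{A-4}$$

For $a\in H$, the halfspace $\{S:a\in S\}$ has measure $1/k$. By (P1), $a$ lies in a sweep of $\mathcal S_0$. Since $(1-\varepsilon)W>r$, condition (1) forces $\mathcal E$ to explore $a$. By (P2), $\mathcal E$ then contains more than $T$ sweeps. Set aside $T$ of them. Their regret is
$$Tr\ge(1-4\delta)\,kr\ln n.$$
If $\varepsilon>\delta$, then $\alpha(n,\varepsilon)\le\ln n+1/\delta$, and (A-4) follows.

Suppose now that $\varepsilon\le\delta$, so that $\varepsilon_0=\varepsilon$. By (A-2) we have $g>\varepsilon j$. If $j$ elements of $L$ were unexplored, the test containing them would violate (1). So, by (P2), the members of $\mathcal E$ that were not set aside explore at least $(n^{-\varepsilon}-3\delta)m$ elements of $L$.

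We now use (A-3), the identity $kr=pm$, and the bound $(1-p)/p\ge(1-4\delta)/\varepsilon$, which follows from (A-2). They give
$$\frac{\Delta(\mathcal E)}{kr}\ge(1-4\delta)\left(\ln n+\frac{(n^{-\varepsilon}-3\delta)^+}{\varepsilon}\right)\ge(1-4\delta)\left(\alpha(n,\varepsilon)-\frac{3\delta}{\varepsilon}\right).$$
Finally, $n^{-\varepsilon}\ge1-\varepsilon\ln n$ implies $\alpha(n,\varepsilon)\ge1/\varepsilon$. This yields (A-4).

**Step 3 (Planting a cheap cover).** Choose a uniformly random ordered partition $X_1,\dots,X_k$ of $H$ into equal parts. Independently, choose uniformly random disjoint $r$-subsets $Y_1,\dots,Y_k$ of $L$, and let $P$ be their union. Each *planted* sweep $\{d\}\cup X_i\cup Y_i$ has law $\mu$.

Obtain $\mathcal S_1$ from $\mathcal S_0$ by adding the planted sweeps and deleting every test with $|Y\cap P|<g$. The vectors $b$ and $l$, and the value $z^*$, are unchanged.

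The planted sweeps and $S^*$ explore $H\cup P\cup\{o,d\}$. They leave uncertainty at most $r$ on each sweep, and at most $j-g$ on each remaining test. Thus they form a cover for $\mathcal S_1$, and $z_{OCP}\le kr$ for that instance.

Let the oracle for $\mathcal S_1$ return the answer of the oracle for $\mathcal S_0$ whenever that answer is still feasible and optimal.

**Step 4 (Indistinguishability).** Fix the algorithm's random choices, and consider its run on $\mathcal S_0$. This run is independent of the planting. Let $v$ be one of its queries, with answer $S$. The answer can change under $\mathcal S_1$ in only two ways.

First, $S$ may be a deleted test. The variable $|S\cap P|$ has mean $pj\ge K\delta(\ln n)/3$, so this has probability at most $\exp(-\delta^2pj/8)\le n^{-c-1}$.

Second, a planted sweep may belong to $\{S':v(S')<v(S)\}$. That family contains no member of $\mathcal S_0$. By (P1), this has probability at most $kn^{-c-1}$.

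A union bound over the queries shows that the two runs coincide with probability at least $1-(k+1)/n\ge1-\delta$. Their common output is then an $\varepsilon$-cover for $\mathcal S_0$, so it satisfies (A-4). By averaging, there is a fixed $\mathcal S_1$ on which the expected regret is at least $(1-8\delta)\alpha(n,\varepsilon)kr$. Since $z_{OCP}\le kr$, the theorem follows. □

**Proof of Remark 4.5.** Let $\varepsilon\le\delta$. As in Step 2, an R-OCP solution with margin $\varepsilon$ for $\mathcal S_0$ must select more than $m-j$ elements of $L$. By (A-3), covering them fractionally costs at least $(1-p)(m-j)\ge(1-6\delta)kr/\varepsilon$. Steps 3 and 4 apply unchanged. □

### A.3 Appendix for Section 5

**Proof of Theorem 5.1.** A cover is an $\varepsilon$-cover for every $\varepsilon$. The lower bound thus follows from Theorem 4.3 and $\alpha(n,\varepsilon)\ge1/\varepsilon$, with $\varepsilon$ between $K(\ln n)/n$ and $2K(\ln n)/n$.

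For the upper bound, scale the data so that $b$ is integral. If $\{S^a:\tau_a=0\}$ is a cover, return it. Otherwise $1\le z_{OCP}\le\sum_a\tau_a$. By trying polynomially many powers of two, we may assume that we have $\lambda$ with $z_{OCP}\le\lambda\le2z_{OCP}$.

Let $D$ be the largest power of two not exceeding $\log_2n$. Run $\textsf{Search}(\emptyset,A,D)$, where $\textsf{Search}(\mathcal E,Z,i)$ does the following.

- While some $S$ has $\Delta_S<(\lambda/i)|S\cap Z|$, add $S$ to $\mathcal E$ and remove its elements from $Z$. Each check takes one oracle call.
- If $i<1$, record $\mathcal E$. Otherwise split $Z$ into $4i$ possibly empty parts of size at most $\lceil|Z|/(4i)\rceil$. Call $\textsf{Search}(\mathcal E,Z',i/2)$ for every union $Z'$ of $i$ parts.

Return the cheapest recorded cover. The recursion has at most $2^{4(D+D/2+\dots+1)}\le n^8$ leaves, so the running time is oracle-polynomial.

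Let $\mathcal E^*$ be an optimal cover, and let $C^*$ be the union of its members. We claim that along some branch, every unexplored element of $C^*$ stays in $Z$. This holds initially. When a loop ends,
$$|C^*\cap Z|\le\sum_{S\in\mathcal E^*}|S\cap Z|\le\frac{i\,z_{OCP}}{\lambda}\le i .$$
Hence some choice of $Z'$ preserves the claim. At $i=1/2$, the same inequality gives $C^*\cap Z=\emptyset$. This branch therefore records a cover.

At depth $h$ we have $i=D2^{-h}$. Since $|Z'|\le|Z|/4+i$, induction gives $|Z|\le n4^{-h}+4i$ on entry. The loop at that depth adds regret at most $\lambda|Z|/i$. The total regret is thus at most
$$\lambda\sum_{h=0}^{\log_2D+1}\left(\frac{n2^{-h}}{D}+4\right)=O\!\left(\frac n{\ln n}\right)z_{OCP}.\qquad\square$$

**Proof of Corollary 5.2.** Let $\sigma':=\sigma/(1-\varepsilon)$. An $\varepsilon$-cover for $\sigma'$ is a cover for $\sigma$. Algorithm 1 finds one with expected regret at most $(\alpha(s,\varepsilon)+6)z(\sigma')$.

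The function $z$ is nondecreasing, with integer values in $[0,n\Delta_{\max}]$. If $z(\sigma')>2z(\sigma)$, then $z(\sigma)<2^i\le z(\sigma')$ for some integer $0\le i\le\log_2(n\Delta_{\max})$. With $\theta_i:=\inf\{\theta:z(\theta)\ge2^i\}$, we get $\sigma\le\theta_i\le\sigma'$. Since $-\ln(1-\varepsilon)\le2\varepsilon$, this places $\ln\sigma$ in $[\ln\theta_i-2\varepsilon,\ln\theta_i]$. □

**Proof of Theorem 5.3.**

**Part (a).** Consider a monotone AND/OR formula with $m$ leaves and $k\le m$ variables, each of which occurs in it. For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log m)^{1-\delta}}$ (Dinur and Safra 2004).

Build a two-terminal series-parallel digraph with one arc per leaf. Use series composition for OR and parallel composition for AND. By induction on the formula, a set of variables satisfies it exactly when their arcs meet every source-to-sink path. Modify the digraph as follows.

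- Replace each arc by three consecutive arcs: a *wire*, a *probe* and another wire. Wires have cost $2mk+2$ and probes have cost $1$. All have lower bound $0$.
- For each variable, with $q$ occurrences, add $q+1$ *service arcs* that join the source, its probes in a fixed topological order, and the sink into a path. The first has cost $2m+1-2q$ and the others have cost $1$. All have lower bound $1$.
- Add a direct source-to-sink arc, with cost and lower bound $1$.

The resulting digraph is acyclic, has at most $5m+1$ arcs, and satisfies $z^*=1$. The only paths without wires are the direct arc and the $k$ service paths. Each service path has gap $2m$, and each path with a wire has gap above $2mk$.

A path using the direct arc or a service arc costs at least $z^*$ even at the lower bounds, so it never violates (1). A family of service paths is therefore a cover exactly when every other path contains an explored probe. This means that the corresponding variables satisfy the formula.

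Any cover using a wire can be replaced by the cheaper family of all $k$ service paths. Hence $z_{OCP}$ is $2m$ times the optimum of the formula, and approximate solutions transfer. As $n=O(m)$ and $\delta$ is arbitrary, (a) follows.

**Part (b).** By Section 3.3, the set $C=\{a:x_a\ge\varepsilon\}$ has a fractional cover of regret at most $z_{LP}/\varepsilon$. Following Appendix A.3.3 of MSV, add a sink-to-source arc of cost $-z^*$. A cheapest fractional cover is then a minimum-cost circulation with unit lower bounds on $C$. It has an integral optimum, which decomposes into paths because the original digraph is acyclic.

**Part (c).** Assume the Unique Games Conjecture, and fix $k\ge2$ and $\gamma\in(0,1)$. By Svensson (2013), it is NP-hard to distinguish the following cases for an acyclic digraph on $N$ vertices:

- (Yes) some set of at most $(1/k+\gamma)N$ vertices meets every path with $k+1$ vertices;
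- (No) every set of at least $\gamma N$ vertices contains a path with at least $N^{1-\gamma}$ vertices.

Take $k:=\lceil1/\varepsilon\rceil-2$ and $\theta:=1/(k+1)>\varepsilon$. Split each vertex into an arc with $b=1-\theta$ and $w=1$. Join a source to its tail at cost $1$, and join its head to a sink at cost $0$. The original arcs and a new direct source-to-sink arc have cost $0$. Only vertex arcs have $w\ne0$.

A path through $q\ge1$ vertex arcs has gap $1+(1-\theta)q$. To make $l\ge0$, add to $b$ and $l$ on each arc the difference between the positions of its endpoints in a topological order. This changes neither $w$ nor any gap.

In the Yes case, explore each selected vertex by its one-vertex path. A path through $q$ vertex arcs then has at least $\lfloor\theta q\rfloor\ge\theta q-1$ of them explored, so (1) holds with no margin. Thus $z_{OCP}\le2(1/k+\gamma)N$.

In the No case, (1) forbids an unexplored path with more than $1/(\theta-\varepsilon)$ vertices. For large $N$, an $\varepsilon$-cover therefore explores at least $(1-\gamma)N$ vertex arcs. Its regret is at least $(1-\theta)(1-\gamma)N$.

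As $\gamma\to0$, the quotient of the two bounds tends to $k^2/(2k+2)$. This exceeds $(k-1)/2\ge(1/\varepsilon-3)/2$, which proves (c). □

### A.4 Appendix for Section 6

**Proof of Proposition 6.1.** Let $\mathcal E$ be feedback-consistent, and write $U:=U(\mathcal E)$. Let $\tilde b$ equal $u$ on $U$ and $b$ elsewhere. The hypothesis gives $u-b\le(1/\varepsilon-1)w$. Since $\mathcal E$ is a cover, every solution satisfies
$$\Delta_S\le\tilde b(S)-z^*\le\Delta_S+(1/\varepsilon-1)\,w(S\cap U)\le\Delta_S/\varepsilon .$$
In particular, the optimal cost under $\tilde b$ is still $z^*$.

An optimal cover for $b$ remains a cover for $\tilde b$, because its explored costs can only increase. Its regret under $\tilde b$ is at most $z_{OCP}/\varepsilon$. The family $\mathcal E$ is optimal for $\tilde b$ and has the same regret under both cost vectors. Hence $\Delta(\mathcal E)\le z_{OCP}/\varepsilon$. □
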